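# How much can asynchrony accelerate a two-stage multisplitting method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous and synchronous two-stage methods are compared at equal work, for an irreducible symmetric M-matrix and a block Jacobi outer splitting. For symmetric weak regular inner splittings and fixed numbers of inner iterations, a lower bound on the convergence factor is proved for all orders of the updates and all delays. It shows that asynchrony can at most double the rate of convergence. The bound is attained when the blocks are consistently ordered and updated equally often, so the best schedule is then determined exactly. For inner M-splittings, such as SOR with $\omega\le1$, the gain is at most $2/\rho$, where $\rho$ is the synchronous convergence factor. It is at most $3/\rho$ if the inner iterations may also be distributed freely among the updates of each block. No bound independent of the number of blocks holds if symmetry, the sign pattern, or the absence of overlap is given up.

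## 1. Introduction

We consider two-stage multisplitting methods [15], [16] for the linear system

$$Ax=b. \tag{1.1}$$

Bru, Migallón, Penadés and Szyld [4] proved convergence of synchronous and asynchronous versions of these methods, for monotone matrices and H-matrices and for any numbers of inner iterations; see also [6], [8]. In their experiments with Laplace's equation, the numbers of inner iterations were chosen to balance the load. The asynchronous algorithm was nevertheless the faster one [4, Figure 5.3].

Asynchrony is usually recommended because it removes idle time. It also allows new values to be used earlier, and the updates to occur in any order. We ask how much this second freedom can be worth: *given the same work for each block, how much faster than the synchronous algorithm can the best asynchronous execution be?*

Our setting contains that of the experiments in [4] with $\omega\le 1$. Except in Examples 5.2–5.4, $A$ is an irreducible symmetric nonsingular M-matrix of order $n$, partitioned into $L\ge2$ blocks. We write $A=M-N$, where $M=\mathrm{Diag}(M_1,\dots,M_L)$ is its block diagonal part, and denote the $\ell$th block of a vector $x$ by $x^{(\ell)}$. One inner iteration for $M_\ell z=f$ has the form $z\leftarrow z+Q_\ell(f-M_\ell z)$.

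**Algorithm 1 (Asynchronous block two-stage).** Given $x_0$, for $i=1,\dots,q$:

1. Choose a block $\ell=\ell_i$ and a number $s(i)\ge1$.
2. Form a vector $y$, each component of which is a convex combination of the values of that component in $x_0,\dots,x_{i-1}$.
3. Starting from $y^{(\ell)}$, perform $s(i)$ inner iterations for $M_\ell z=(Ny+b)^{(\ell)}$.
4. Obtain $x_i$ from $x_{i-1}$ by replacing block $\ell$ with the result.

A list of such choices is called a *run*. The errors $e_i=A^{-1}b-x_i$ satisfy $e_q=Ve_0$, where $V$ is the *matrix of the run*. A run is *sequential* if $y=x_{i-1}$ always.

For the block Jacobi outer splitting, this model contains the synchronous and outer asynchronous algorithms of [4], with simultaneous updates listed one after another. It also contains the totally asynchronous algorithms, if each inner iteration is counted as an update.

Fix positive integers $s_1,\dots,s_L$, for example those that balance the load, and put

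$$S_\ell=I-Q_\ell M_\ell,\qquad P_\ell(s)=\sum_{j=0}^{s-1}S_\ell^jQ_\ell=(I-S_\ell^s)M_\ell^{-1},\qquad P=\mathrm{Diag}(P_\ell(s_\ell)).$$

The synchronous algorithm with these numbers of inner iterations has iteration matrix

$$H=I-PA=H_d+H_o,\qquad H_d=\mathrm{Diag}(S_\ell^{s_\ell}),\quad H_o=PN. \tag{1.2}$$

Let $\rho_H=\rho(H)$. A run has *budget* $m$ if each block $\ell$ is updated at most $m$ times, each time with at most $s_\ell$ inner iterations. It then does no more work than $m$ synchronous steps. Its *gain* is

$$\Gamma=\frac{\log\rho(V)}{m\log\rho_H}.$$

A lower bound on $\rho(V)$ is also a lower bound on every operator norm of $V$.

Let $\sigma$ be defined by

$$\rho\big(\sigma^{-1}H_d+\sigma^{-1/2}H_o\big)=1. \tag{1.3}$$

For symmetric weak regular inner splittings, we prove that every run of budget $m$ satisfies

$$\rho(V)\ \ge\ \sigma^m\ \ge\ \rho_H^{2m}. \tag{1.4}$$

The first inequality is an equality for the cyclic order on consistently ordered blocks, for instance when $A$ is block tridiagonal. Versions for nonsymmetric inner M-splittings and for varying numbers of inner iterations lose only explicit factors in the exponent.

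The closest earlier result is due to Varga [17]. For every ordering of the unknowns of a symmetric M-matrix, the Gauss–Seidel matrix has spectral radius at least the square of that of the Jacobi matrix. See [10] for its role in coordinate descent. That theorem concerns one permutation, repeated. It does not bound products of different sweeps, and a run need not consist of sweeps at all.

For arbitrary products of orthogonal projections, the quantum union bound [9], [14] contains the same constant. Applied to point relaxations, with $J$ the Jacobi matrix, it gives $\|V\|_A\ge(1-\epsilon)/(1+\epsilon)$ for $\epsilon=m(1-\rho(J))\le1$. It gives nothing for longer runs, and hence nothing about the asymptotic rate.

Rate analyses of asynchronous methods, such as [1], [3], [5], [11], mainly go in the opposite direction: they guarantee that the error decreases at least at a certain speed. We know of no earlier bound like (1.4) for arbitrary schedules.

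Section 2 collects the tools. Symmetric inner splittings are treated in section 3 and inner M-splittings in section 4. Section 5 contains the model problem and the counterexamples.

## 2. Preliminaries

Inequalities between vectors or matrices are componentwise, and M-matrices are nonsingular unless stated otherwise. A splitting $M_\ell=B-C$ is *weak regular* if $B^{-1}\ge O$ and $B^{-1}C\ge O$. It is an *M-splitting* if $B$ is an M-matrix and $C\ge O$.

We use the following facts from [2, Chapter 6].

- An irreducible M-matrix has a positive inverse.
- A matrix with nonpositive off-diagonal entries that dominates an M-matrix is an M-matrix.
- If a symmetric irreducible matrix with nonpositive off-diagonal entries has a positive null vector, then it is positive semidefinite, its kernel is one-dimensional, and its proper principal submatrices are M-matrices.

**Definition 2.1.** The inner iterations are of *type* (S) if each $Q_\ell=B_\ell^{-1}$ comes from a weak regular splitting with $B_\ell$ symmetric. They are of *type* (M) if one inner iteration for block $\ell$ is a fixed finite sequence of steps $z\leftarrow B^{-1}(Cz+f)$, each given by an M-splitting of $M_\ell$.

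Type (S) includes Jacobi, SSOR with $0<\omega\le1$, incomplete Cholesky, and exact solution. Type (M) includes Jacobi, SOR and SSOR with $0<\omega\le1$, in any ordering, and exact solution. We always assume one of the two types.

In both cases

$$Q_\ell\ge O,\qquad S_\ell\ge O,\qquad I-M_\ell Q_\ell\ge O, \tag{2.1}$$

and $Q_\ell$ has no zero row. With $\mathbf 1$ the vector of ones, applying $S_\ell$ to $M_\ell^{-1}\mathbf 1$ and $H$ to $A^{-1}\mathbf 1$ shows that $\rho(S_\ell)<1$ and $\rho_H<1$. In particular $P$ is nonsingular.

For type (S), $P$ is symmetric positive definite, since $M_\ell^{1/2}S_\ell M_\ell^{-1/2}$ is symmetric. For either type, $P\ge O$ has a positive diagonal. Hence $H_o\ge cN$ for some $c>0$, and $\rho_H>0$.

Given positive integers $m_1,\dots,m_L$, define $\lambda>0$ by

$$\rho(Z^2H_d+ZH_o)=1,\qquad Z=\mathrm{Diag}\big(e^{\lambda/(2m_\ell)}I\big). \tag{2.2}$$

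The left side is continuous, strictly increasing and unbounded in $\lambda$, and equals $\rho_H$ at zero. Thus $\lambda$ exists and is unique. If all $m_\ell=m$, then $e^{-\lambda}=\sigma^m$.

The first lemma is a standard monotonicity argument; cf. [3].

**Lemma 2.2.** *Let $V$ be the matrix of a run. Let $Y$ be the matrix of the sequential run with the same blocks $\ell_i$ and with $s'(i)\ge s(i)$ inner iterations. If $Av\ge0$, then $Vv\ge Yv$.*

*Proof.* Let $e_i$ and $z_i$ be the errors of the two runs, with $e_0=z_0=v$. Let $\widehat P_i$ have $P_{\ell_i}(s'(i))$ as its $\ell_i$th diagonal block and zeros elsewhere. Then $z_i=z_{i-1}-\widehat P_iAz_{i-1}$.

Since $I-M_\ell P_\ell(s)=(I-M_\ell Q_\ell)^s\ge O$ and $N\ge O$, we have $I-A\widehat P_i\ge O$. Therefore $Az_i\ge0$ and $z_i\le z_{i-1}$ for all $i$.

Suppose $e_j\ge z_j$ for $j<i$. Then the error of the vector $y$ in update $i$ is at least $z_{i-1}$. The update acts on this error by a nonnegative matrix, so, with $\ell=\ell_i$,

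$$e_i^{(\ell)}\ge z_{i-1}^{(\ell)}-P_\ell(s(i))(Az_{i-1})^{(\ell)}\ge z_i^{(\ell)}.$$

The last inequality holds because $P_\ell(s)$ increases with $s$. The other blocks do not change. ∎

**Lemma 2.3.** *Let $Z_1,Z_2\ge I$ be diagonal and scalar on each block, with $\rho(Z_1H_d+Z_2H_o)=1$. Then there is a vector $v>0$ such that*

$$(Z_1H_d+Z_2H_o)v=v,\qquad w:=P^{-1}v\ge0,\qquad Av\ge0.$$

*Proof.* The matrix $Z_1(I-MP)+Z_2NP$ is nonnegative and equals $P^{-1}(Z_1H_d+Z_2H_o)P$. Let $w\ge0$, $w\ne0$, be a fixed vector of it, and put $v=Pw$. Then

$$Av=w-(I-MP)w-Nv=(Z_1-I)(I-MP)w+(Z_2-I)Nv\ge0 .$$

Since $Av\neq0$ and $A^{-1}>O$, we get $v>0$. ∎

Following Young [18], the blocks are *consistently ordered* if there are integers $\gamma_\ell$ such that $\gamma_k=\gamma_\ell+1$ whenever $k>\ell$ and $A_{\ell k}\ne O$. The *cyclic run* is the sequential run that updates blocks $1,\dots,L$ once each, with $s_\ell$ inner iterations.

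**Lemma 2.4.** *We have $\rho_H^2\le\sigma\le\rho_H$, with $\sigma=\rho_H^2$ for exact inner solves. If the blocks are consistently ordered, the matrix $V_c$ of the cyclic run has $\rho(V_c)=\sigma$.*

*Proof.* The matrix in (1.3) lies between $\sigma^{-1/2}H$ and $\sigma^{-1}H$, and equals the former when $H_d=O$.

For the last assertion, write $H_o=H_l+H_u$ with strictly block lower and upper triangular parts. Then $V_c=(I-H_l)^{-1}(H_d+H_u)\ge O$. Take $v>0$ from Lemma 2.3 with $(H_d+\sqrt\sigma H_o)v=\sigma v$, and set $x^{(\ell)}=\sigma^{\gamma_\ell/2}v^{(\ell)}$. Then $(H_d+H_u+\sigma H_l)x=\sigma x$. Thus $V_cx=\sigma x$ with $x>0$. ∎

The next lemma is the main tool. We call a function on $[0,1]$ *log-convex* if it is identically zero, or is positive and has a convex logarithm. Sums, products and convergent series of such functions are log-convex [13].

**Lemma 2.5.** *Let $A(t),P_1(t),\dots,P_q(t)$ be continuously differentiable on $[0,1]$, and let all entries of $T_i(t)=I-P_i(t)A(t)$ be log-convex. Suppose that $A^\circ=A(0)$ is symmetric positive semidefinite and that $A^\circ v=0$ with $v>0$. Put $g=A'(0)v$. Given $r\ge0$, $r\ne0$, define*

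$$r_q=r,\qquad d_i=P_i(0)^Tr_i,\qquad r_{i-1}=r_i-A^\circ d_i,\qquad u=\sum_{i=1}^qd_i .$$

*Then all $r_i\ge0$, and*

$$r^TT_q(1)\cdots T_1(1)v\ \ge\ r^Tv\,\exp\Big(-\frac{g^Tu}{r^Tv}\Big), \tag{2.3}$$

$$\mathcal E:=\sum_{i=1}^q\big(2r_i^Td_i-d_i^TA^\circ d_i\big)=2r^Tu-u^TA^\circ u\le 2r^Tu. \tag{2.4}$$

*Proof.* We have $r_{i-1}=T_i(0)^Tr_i\ge0$. The function $\varphi(t)=r^TT_q(t)\cdots T_1(t)v$ is log-convex. Since $T_i(0)v=v$ and $T_i'(0)v=-P_i(0)g$,

$$\varphi(0)=r^Tv,\qquad \varphi'(0)=-\sum_i r_i^TP_i(0)g=-g^Tu.$$

Inequality (2.3) says that $\log\varphi$ lies above its tangent at zero. To obtain (2.4), substitute $r_i=r-A^\circ(d_{i+1}+\dots+d_q)$ and expand $u^TA^\circ u$. ∎

Thus we deform the system to a singular one, and run the transposed iteration for that system backwards in time. We shall bound $\mathcal E$ below by a quadratic form in $u$ that depends only on how often each block is updated. Then (2.4) bounds $u$, whatever the order of the updates.

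In probabilistic language, (2.3) is the usual change of measure followed by Jensen's inequality. An energy argument related to (2.4) was used by Florescu, Peres and Rácz [7] to bound the number of moves in a controlled diffusion.

## 3. Symmetric Inner Splittings

We first allow the blocks to be updated different numbers of times.

**Theorem 3.1.** *Let the inner iterations be of type (S), and let $\lambda$ be given by (2.2). There are vectors $v>0$ and $h\ge0$, $h\neq0$, with the following property. If a run updates each block $\ell$ at most $m_\ell$ times, each time with at most $s_\ell$ inner iterations, then*

$$h^TVv\ge e^{-\lambda}h^Tv\qquad\text{and}\qquad\rho(V)\ge e^{-\lambda}. \tag{3.1}$$

*Proof.* Take $v$ and $w$ from Lemma 2.3 with $Z_1=Z^2$ and $Z_2=Z$. By Lemma 2.2, it suffices to prove the first inequality for a sequential run with exactly $s_\ell$ inner iterations in each update of block $\ell$.

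The matrices $G=P^{-1}$ and $F=GH_d=G-M$ are symmetric and block diagonal, so they commute with $Z$. Put

$$Z_t=Z^{1-t},\qquad A(t)=Z_t^{-1}G-Z_tF-N.$$

Then $A(t)$ is symmetric, $A(1)=A$, and

$$I-Z_tPA(t)=Z_t^2H_d+Z_tH_o. \tag{3.2}$$

The entries of (3.2) are log-convex. At $t=0$ this matrix fixes $v$ and has spectral radius one. Since $ZP$ is positive definite, $A^\circ v=0$ and $A^\circ$ is positive semidefinite.

Let $P_i(t)$ consist of the $\ell_i$th diagonal block of $Z_tP$, with zeros elsewhere. Then Lemma 2.5 applies, and $T_q(1)\cdots T_1(1)=V$. Define

$$K=Z^{-1}G+ZF=\mathrm{Diag}(K_\ell),\qquad W=\mathrm{Diag}(K_\ell/m_\ell),\qquad h=Wv.$$

We have $ZPK=I+Z^2H_d$ and $\rho(Z^2H_d)\le1$, so $K$ is positive semidefinite. Moreover,

$$Kv=Z^{-1}w+Z(I-MP)w,$$

so $h\ge0$ and $h\ne0$. Differentiating $A(t)$ gives

$$g=(\log Z)Kv=\frac\lambda2\,h. \tag{3.3}$$

Apply Lemma 2.5 with $r=h$. The vector $d_i$ is supported on block $\ell_i$, where $r_i$ coincides with $Z^{-1}Gd_i$. Since $N$ has zero diagonal blocks,

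$$2r_i^Td_i-d_i^TA^\circ d_i=d_i^T\big(2Z^{-1}G-(Z^{-1}G-ZF)\big)d_i=d_i^TKd_i .$$

At most $m_\ell$ of the $d_i$ belong to block $\ell$, and their sum is $u^{(\ell)}$. Two applications of the Cauchy–Schwarz inequality, together with (2.4), give

$$2h^Tu\ \ge\ \sum_i d_i^TKd_i\ \ge\ u^TWu\ \ge\ \frac{(v^TWu)^2}{v^TWv}=\frac{(h^Tu)^2}{h^Tv}.$$

Hence $h^Tu\le2h^Tv$. By (3.3), $g^Tu\le\lambda h^Tv$, and (2.3) yields the first inequality in (3.1).

Finally, repeat the original run $k$ times. This gives a run with matrix $V^k$ and counts $km_\ell$. For these counts $\lambda$ becomes $k\lambda$, while $Z$, $v$ and the direction of $h$ are unchanged. Thus $h^TV^kv\ge e^{-k\lambda}h^Tv$ for all $k$, and so $\rho(V)\ge e^{-\lambda}$. ∎

The vectors $v$ and $h$ do not depend on the run. The first inequality therefore also holds, for the initial error $v$, when the schedule is chosen adaptively from the iterates.

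**Corollary 3.2.** *Let the inner iterations be of type (S). Every run of budget $m$ satisfies (1.4), so its gain is at most 2. If the blocks are consistently ordered, then*

$$\min\{\rho(V):\ V\text{ is the matrix of a run of budget }m\}=\sigma^m,$$

*and the minimum is attained by $m$ cyclic runs. If in addition the inner solves are exact, this run has gain exactly 2.*

*Proof.* Combine Theorem 3.1 and Lemma 2.4. ∎

The possible gain is smaller when the inner systems are solved less accurately. Take $v,w$ from Lemma 2.3 with $Z_1=Z_2=\rho_H^{-1}I$, and put $\eta=w^TH_dv/(\rho_Hw^Tv)\in[0,1]$. Both $H_d$ and $H_o$ are self-adjoint in the inner product given by $P^{-1}$. The Rayleigh quotient of (1.3) at $v$, and the inequality between arithmetic and geometric means, give

$$1\ge\rho_H\big(\eta\sigma^{-1}+(1-\eta)\sigma^{-1/2}\big)\ge\rho_H\,\sigma^{-(1+\eta)/2}.$$

Therefore $\Gamma\le2/(1+\eta)$.

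Blocks of order one give the following extension of Varga's bound.

**Corollary 3.3.** *Let $J$ be the point Jacobi matrix of $A$. Any sequence of point relaxations, in any order and with any delays, that relaxes each unknown at most $m$ times has $\rho(V)\ge\rho(J)^{2m}$.*

*Proof.* Apply Corollary 3.2 with $L=n$ and $Q_\ell=a_{\ell\ell}^{-1}$. ∎

## 4. Inner M-splittings and Non-stationary Iterations

In this section the inner iterations are of type (M). The matrix $P$ need not be symmetric, so we use a different deformation.

Let $v>0$ satisfy $g=Av\ge0$, and let $\Delta=\mathrm{Diag}(\Delta_\ell)$ be the diagonal matrix with $\Delta v=g$. Put $A(t)=A-(1-t)\Delta$. Replace each inner splitting $M_\ell=B-C$ by

$$M_\ell-(1-t)\Delta_\ell=B(t)-C,\qquad B(t)=B-(1-t)\Delta_\ell .$$

A circle marks quantities at $t=0$. We have $A^\circ v=0$ and $A'(0)v=g$.

By the facts recalled in section 2, $A^\circ$ is positive semidefinite with kernel spanned by $v$, and all $M_\ell^\circ$ and $B(t)$ are M-matrices. Expand $B(t)^{-1}$ in a Neumann series about its diagonal. Each entry is a series of products of nonnegative constants and reciprocals of positive affine functions, and so is log-convex. Hence Lemma 2.5 applies to the deformation of any sequential run.

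Define

$$K_\ell(s)=P_\ell^\circ(s)^{-1}+P_\ell^\circ(s)^{-T}-M_\ell^\circ .$$

In parts (a) and (b) of the next lemma, and in their proofs, we fix a block and omit its index.

**Lemma 4.1.**

(a) *$K(s)$ is positive definite. If $r\ge0$ and $d=P^\circ(s)^Tr$, then*

$$2r^Td-d^TM^\circ d=d^TK(s)d\ge d^TM^\circ d .$$

*Moreover, $d^TK(s)d=\sum_{j=0}^{s-1}\delta_j^TK(1)\delta_j$ for some vectors $\delta_j$ with sum $d$.*

(b) *The numbers $c_j=v^TM^\circ(S^\circ)^jv$ are nonnegative and nonincreasing, and*

$$v^TP^\circ(s)^{-1}\ge0,\qquad v^TP^\circ(s)^{-1}v=\sum_{k\ge0}c_{ks}.$$

(c) *If $Hv\ge\theta v$ with $\theta>0$, then $\theta P^\circ g\le Pg$.*

*Proof.* (a) For nonsingular $Q$ and $X=I-QM^\circ$,

$$M^\circ-X^TM^\circ X=M^\circ Q^T(Q^{-1}+Q^{-T}-M^\circ)QM^\circ. \tag{4.1}$$

For one M-splitting step, the middle factor is $M^\circ+C+C^T$. For $i\ne j$ we have $0\le c_{ij}\le|m^\circ_{ij}|$, because $B(0)=M^\circ+C$ has nonpositive off-diagonal entries. Hence

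$$x^T(M^\circ+C+C^T)x\ge|x|^TM^\circ|x|>0\qquad(x\neq0).$$

Every step is thus a strict contraction in the $M^\circ$-norm, and so is $(S^\circ)^s$. Now (4.1) with $Q=P^\circ(s)$ shows that $K(s)$ is positive definite.

The stated equality follows from $r=P^\circ(s)^{-T}d$. The inequality follows from $d\ge0$ and $r-M^\circ d=((S^\circ)^s)^Tr\ge0$.

For the last assertion, take $\delta_j=(Q^\circ)^Tf_j$, where

$$f_j=((S^\circ)^j)^Tr=r-M^\circ(\delta_0+\dots+\delta_{j-1}).$$

Then $\delta_j^TK(1)\delta_j=2f_j^T\delta_j-\delta_j^TM^\circ\delta_j$, and these terms add up as in (2.4).

(b) The vector $M^\circ v$ is a block of $Nv$, so it is nonnegative. Hence $0\le S^\circ v\le v$, which gives the assertion on $c_j$. The rest follows from $P^\circ(s)^{-1}=M^\circ\sum_{k\ge0}(S^\circ)^{ks}$.

(c) Fix a block $\ell$ and restrict $v$, $g$ and $\Delta$ to it. List all the splitting steps in its $s_\ell$ inner iterations, and define

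$$B_a\varepsilon_a=C_a\varepsilon_{a-1}+g,\qquad B_a^\circ\varepsilon_a^\circ=C_a\varepsilon_{a-1}^\circ+g,\qquad\varepsilon_0=\varepsilon_0^\circ=0 .$$

The last terms of these sequences are the $\ell$th blocks of $Pg$ and $P^\circ g$. Since $g-M_\ell\varepsilon_a=C_aB_a^{-1}(g-M_\ell\varepsilon_{a-1})\ge0$, the $\varepsilon_a$ increase. As $Pg=v-Hv$, they are all at most $(1-\theta)v$. Consequently,

$$B_a^\circ\varepsilon_a=C_a\varepsilon_{a-1}+g-\Delta\varepsilon_a\ge C_a\varepsilon_{a-1}+\theta g .$$

Induction gives $\varepsilon_a\ge\theta\varepsilon_a^\circ$. ∎

Part (c) is a discrete analogue of Khas'minskii's lemma [12].

**Lemma 4.2.** *Let $V$ and $Y$ be as in Lemma 2.2, and let $W$ be symmetric positive definite. Suppose that, for every $k$, the $k$-fold repetition of the sequential run, with $r=g$, satisfies $\mathcal E\ge u^TWu/k$. Then*

$$\rho(V)\ge\exp\Big(-\frac{2v^Tg}{v^TWv}\Big).$$

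*Proof.* By (2.4), $2g^Tu\ge u^T(A^\circ+W/k)u$. The Cauchy–Schwarz inequality gives

$$g^Tu\le2k\,g^T(kA^\circ+W)^{-1}g.$$

Diagonalize $A^\circ$ and $W$ simultaneously. Since $v$ spans the kernel of $A^\circ$,

$$g^T(kA^\circ+W)^{-1}g\to\frac{(v^Tg)^2}{v^TWv}\qquad(k\to\infty).$$

Lemma 2.2, applied to the repeated run, gives $g^TV^kv\ge g^TY^kv$. Apply (2.3), take $k$th roots, and let $k\to\infty$. ∎

**Theorem 4.3.** *Let the inner iterations be of type (M). Every run of budget $m$ satisfies*

$$\rho(V)\ge\rho_H^{\,2m/\rho_H}\qquad\text{and}\qquad\rho(V)\ge\sigma^{\,m\sigma^{-3/2}}. \tag{4.2}$$

*In particular, its gain is at most $2/\rho_H$. If the blocks are consistently ordered, its rate of convergence is at most $\sigma^{-3/2}$ times that of $m$ cyclic runs.*

*Proof.* Use the sequential run with exactly $s_\ell$ inner iterations per update, and put $K=\mathrm{Diag}(K_\ell(s_\ell))$. By Lemma 4.1(a) and the Cauchy–Schwarz inequality, Lemma 4.2 applies with $W=K/m$.

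Write $p=v^T(P^\circ)^{-1}v$. Since $v^TM^\circ v=v^TNv$, Lemma 4.1(b) gives

$$v^TKv=2p-v^TNv\ge p. \tag{4.3}$$

We make two choices of $v$, both provided by Lemma 2.3.

First let $Hv=\rho_Hv$. Then $Pg=(1-\rho_H)v$, and Lemma 4.1(c) gives $\rho_HP^\circ g\le(1-\rho_H)v$. Multiplying by the nonnegative row $v^T(P^\circ)^{-1}$, we obtain

$$v^Tg\le\frac{1-\rho_H}{\rho_H}\,p\le\frac{\log(1/\rho_H)}{\rho_H}\,p. \tag{4.4}$$

Together with (4.3) and Lemma 4.2, this proves the first bound.

Next let $(H_d+\sqrt\sigma H_o)v=\sigma v$. Then $Hv\ge\sigma v$, and

$$Pg=v-Hv=(1-\sigma)v-(1-\sqrt\sigma)PNv. \tag{4.5}$$

We have $H_d^\circ\ge H_d$, because $B(0)^{-1}\ge B^{-1}$ in each step. Hence

$$P^\circ Nv=v-H_d^\circ v\le v-H_dv=Pg+PNv .$$

Insert this in (4.5) and use Lemma 4.1(c) with $\theta=\sigma$:

$$\sigma^{3/2}P^\circ g\le\sqrt\sigma\,Pg\le(1-\sigma)v-(1-\sqrt\sigma)P^\circ Nv .$$

Multiplication by $v^T(P^\circ)^{-1}$ gives

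$$\sigma^{3/2}v^Tg\le(1-\sqrt\sigma)\big[(1+\sqrt\sigma)p-v^TNv\big]\le\tfrac12\log(1/\sigma)\,v^TKv .$$

Lemma 4.2 now proves the second bound. The last assertion follows from Lemma 2.4. ∎

For slowly convergent problems, the extra factors $1/\rho_H$ and $\sigma^{-3/2}$ are close to one.

The non-stationary algorithms of [4] have one more freedom: the number of inner iterations may change from one update to the next. Say that a run has *total budget* $m$ if each block $\ell$ is updated at most $m$ times, with at most $ms_\ell$ inner iterations altogether.

Call an inner iteration of type (M) *symmetrized* if it consists of steps with matrices $B_1,\dots,B_a$, followed by steps with $B_a^T,\dots,B_1^T$. SSOR is an example.

**Theorem 4.4.** *Let the inner iterations be of type (M), and consider any run of total budget $m$.*

(a) *We have $\rho(V)\ge\rho_H^{\,3m/\rho_H}$.*

(b) *If the inner iterations are symmetrized, both bounds in (4.2) hold.*

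*Proof.* Use the sequential run with the same numbers of inner iterations.

(a) Let $Hv=\rho_Hv$. By Lemma 4.1(a), the contribution of block $\ell$ to $\mathcal E$ is at least each of

$$\frac{u^{(\ell)T}M_\ell^\circ u^{(\ell)}}{m}\qquad\text{and}\qquad\frac{u^{(\ell)T}K_\ell(1)u^{(\ell)}}{ms_\ell}.$$

For the $k$-fold repetition the same holds with $km$ in place of $m$. Thus Lemma 4.2 applies with

$$W=\frac1m\,\mathrm{Diag}\Big(\frac23M_\ell^\circ+\frac1{3s_\ell}K_\ell(1)\Big).$$

On each block, Lemma 4.1(b) gives

$$\sum_{k\ge0}c_{ks_\ell}\le c_0+\frac1{s_\ell}\sum_{j\ge1}c_j\le v^{(\ell)T}\Big(M_\ell^\circ+\frac{K_\ell(1)}{2s_\ell}\Big)v^{(\ell)} .$$

Summing over the blocks, we get $v^TWv\ge2p/(3m)$. The result follows from (4.4).

(b) Fix a block and omit its index from the matrices. The adjoint of $I-B(0)^{-1}M^\circ$ in the $M^\circ$ inner product is $I-B(0)^{-T}M^\circ$. Hence $\widehat S=(M^\circ)^{1/2}S^\circ(M^\circ)^{-1/2}$ is symmetric, with eigenvalues in $[0,1)$. Also,

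$$K(s)^{-1}=(M^\circ)^{-1/2}\psi_s(\widehat S)(M^\circ)^{-1/2},\qquad\psi_s(x)=\frac{1-x^s}{1+x^s}.$$

For $0<x<1$, the function $s\mapsto\psi_s(x)=\tanh(\frac s2\log\frac1x)$ is increasing and concave, and vanishes at zero. For $s\ge1$ we have $\psi_s(0)=1$. It follows that

$$mK(s_\ell)^{-1}-\sum_iK(s(i))^{-1}$$

is positive semidefinite, where the sum is over the updates of this block. Therefore, for every $f$,

$$\sum_id_i^TK(s(i))d_i\ \ge\ \sum_i\big(2f^Td_i-f^TK(s(i))^{-1}f\big)\ \ge\ 2f^Tu^{(\ell)}-mf^TK(s_\ell)^{-1}f .$$

Choose $f=K(s_\ell)u^{(\ell)}/m$. The same argument applies to repetitions, so Lemma 4.2 holds with $W=\mathrm{Diag}(K_\ell(s_\ell))/m$. This is the matrix used in Theorem 4.3, and the rest of that proof is unchanged. ∎

## 5. Examples

We begin with the model problem, and then show that each of the three structural hypotheses is needed.

**Example 5.1 (Laplace's equation).** The partition used in [4, section 5] is block tridiagonal, and hence consistently ordered. For its inner SOR iteration with $\omega\le1$, Theorem 4.3 shows that the cyclic order is optimal among runs of the same budget, up to the factor $\sigma^{-3/2}$ in the rate.

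An explicit optimum is available for the five-point Laplacian on $L$ lines of $k$ points, with one line per block and $s$ inner Jacobi iterations. Put

$$\tau=\tfrac12\cos\frac\pi{k+1},\qquad c=\frac{1-\tau^s}{2(1-\tau)}\cos\frac\pi{L+1}.$$

The positive product of sines is an eigenvector of both $H_d$ and $H_o$, with eigenvalues $\tau^s$ and $c$. Thus

$$\rho_H=\tau^s+c,\qquad \sqrt\sigma=\tfrac12\big(c+\sqrt{c^2+4\tau^s}\big).$$

By Corollary 3.2, the largest gain is exactly $\log\sigma/\log\rho_H$. As $k,L\to\infty$ it tends to $2/(1+2^{-s})$, which is $4/3$, $8/5$ and $16/9$ for $s=1,2,3$.

For comparison with the next two examples, consider any asynchronous iteration by the block rows of a fixed matrix $H\ge O$ with $0<\rho(H)<1$. If $e_0$ is a Perron vector, then $e_i\ge\rho(H)^ie_0$. With $m$ updates per block, the gain is therefore at most $L$.

**Example 5.2 (no symmetry).** Let $L=n$ and $A=I-a\Pi$, where $0<a<1$ and $(\Pi x)_\ell=x_{\ell+1}$, with indices modulo $L$. This is an irreducible M-matrix. With exact inner solves, $H=a\Pi$ and $\rho_H=a$. Update in the order $L,L-1,\dots,1$. Only the first column of $V$ is nonzero, and its first entry is $a^L$. The gain is $L$.

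**Example 5.3 (overlap).** Let $L=n\ge3$ and $A=(2+\epsilon)I-\Pi-\Pi^T$ with $\epsilon>0$. This is an irreducible symmetric M-matrix. Define a multisplitting $A=M_\ell-N_\ell$ by deleting the off-diagonal entries in row and column $\ell+1$ to obtain $M_\ell$. Let the weighting matrix $E_\ell$ select component $\ell$, and solve the inner systems exactly.

These splittings are regular, and the weights form a partition of the identity, as required in [4, Theorem 4.1]. Row $\ell$ of $M_\ell^{-1}N_\ell$ has a single nonzero entry, in column $\ell+1$. By cyclic symmetry and strict diagonal dominance, it is a number $a\in(0,1)$ independent of $\ell$. Hence

$$\sum_\ell E_\ell M_\ell^{-1}N_\ell=a\Pi,$$

and the order of Example 5.2 again has gain $L$.

**Example 5.4 (positive off-diagonal entries).** Let $L=n=3$ and $A=(1-a)I+a\mathbf 1\mathbf 1^T$ with $0<a<1/2$. This is a symmetric positive definite H-matrix. With exact inner solves, $\rho_H=2a$. At $a=1/2$ the matrix is still positive definite, so its Gauss–Seidel matrix has spectral radius less than one. The gain of the cyclic run therefore tends to infinity as $a\to1/2$.

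## 6. Conclusion

Consider an irreducible symmetric M-matrix, nonoverlapping blocks, symmetric weak regular inner splittings, and fixed numbers of inner iterations. In this setting, no asynchronous execution converges more than twice as fast as the synchronous algorithm with the same work. When the blocks are consistently ordered, nothing improves on updating them in turn. Any larger advantage in elapsed time must come from performing more updates per unit time.

For inner M-splittings these conclusions hold up to factors that tend to one as $\rho_H\to1$. We do not know whether these factors can be removed. In the same limit, the best constant in Theorem 4.4(a) lies between 2 and 3, and we have not determined it. Over-relaxed inner iterations, for which (2.1) may fail, are not covered.

## References

[1] H. Avron, A. Druinsky and A. Gupta, *Revisiting asynchronous linear solvers: provable convergence rate through randomization*, arXiv:1304.6475.

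[2] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[3] D. P. Bertsekas and J. N. Tsitsiklis, *Convergence rate and termination of asynchronous iterative algorithms*, Proc. 1989 International Conference on Supercomputing, Crete.

[4] R. Bru, V. Migallón, J. Penadés and D. B. Szyld, *Parallel, synchronous and asynchronous two-stage multisplitting methods*, Electron. Trans. Numer. Anal., 3 (1995), pp. 24–38.

[5] E. Carson and Y. Ma, *Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis*, arXiv:2609.15605.

[6] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[7] L. Florescu, Y. Peres and M. Z. Rácz, *Optimal control for diffusions on graphs*, SIAM J. Discrete Math., 32 (2018), pp. 2941–2972.

[8] A. Frommer and D. B. Szyld, *Asynchronous two-stage iterative methods*, Numer. Math., 69 (1994), pp. 141–153.

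[9] J. Gao, *Quantum union bounds for sequential projective measurements*, Phys. Rev. A, 92 (2015), 052331.

[10] M. Gürbüzbalaban, A. Ozdaglar, P. A. Parrilo and N. D. Vanli, *When cyclic coordinate descent outperforms randomized coordinate descent*, Advances in Neural Information Processing Systems 30, 2017.

[11] R. Hannah and W. Yin, *More iterations per second, same quality: why asynchronous algorithms may drastically outperform traditional ones*, arXiv:1708.05136.

[12] R. Z. Khas'minskii, *On positive solutions of the equation $\mathfrak Au+Vu=0$*, Theory Probab. Appl., 4 (1959), pp. 309–318.

[13] J. F. C. Kingman, *A convexity property of positive matrices*, Quart. J. Math. Oxford, 12 (1961), pp. 283–284.

[14] R. O'Donnell and R. Venkateswaran, *The quantum union bound made easy*, arXiv:2103.07827.

[15] D. P. O'Leary and R. E. White, *Multi-splittings of matrices and parallel solution of linear systems*, SIAM J. Algebraic Discrete Methods, 6 (1985), pp. 630–640.

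[16] D. B. Szyld and M. T. Jones, *Two-stage and multisplitting methods for the parallel solution of linear systems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 671–679.

[17] R. S. Varga, *Orderings of the successive overrelaxation scheme*, Pacific J. Math., 9 (1959), pp. 925–939.

[18] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
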